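# Ordinal Embedding at the Cost of Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal embedding recovers the geometry of $n$ objects from questions of the form "is $a$ closer to $b$ or to $c$?" For sets in $\mathbb R^d$ that are $\epsilon$-dense in their convex hull, Anderton, Pavlu and Aslam gave a method that asks $O(dn\log n)$ questions. Their guarantee assumes that the method finds orthogonal axes. It allows an additive error of order $\sqrt d\,\epsilon$, and a multiplicative error that grows with the unevenness of the data.

We remove the assumption, the multiplicative error, and the factor $d$ in the cost. Let $\kappa=\min\{d,\lceil\log_2 n\rceil\}$. Given $\epsilon$, a deterministic polynomial-time algorithm recovers every pairwise distance, up to a common scale, with additive error $O(\sqrt\kappa\,\epsilon)$ from $O(n\log n\log^2 2\kappa)$ questions. With $O(n\log n)$ questions the error is $O(\kappa^{0.51}\epsilon)$. The constants do not depend on the dimension or on the shape of the hull. We also show that $\Omega(n\log n)$ questions are necessary, and that $n\,\mathrm{polylog}\,n$ questions cannot guarantee error $o(\epsilon\sqrt{\log n/\log\log n})$ in all dimensions.

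## 1 Introduction

People are often better at comparing similarities than at assigning numbers to them. Each comparison has a price, so an embedding method should be judged both by its accuracy and by the number of questions it asks.

The main embedding theorem of Anderton [2017, Theorem 4], which also appears in Anderton et al. [2018], addresses both concerns. Their algorithm uses $O(dn\log n)$ comparisons to build approximate axes out of data points. Suppose that each $\epsilon$-ball in the convex hull holds between $1$ and $k$ points. Suppose also that the algorithm happens to find $d$ orthogonal axes spanning a bounding box of the data. The theorem then places the scaled estimate of each distance $\delta$ between
$$\delta-2\epsilon\sqrt d\qquad\text{and}\qquad k\,(\delta+2\epsilon\sqrt d).$$
As its authors point out, the axes need not be orthogonal even for dense data. Moreover, for $k>1$ this interval does not shrink to a point as $\epsilon\to0$.

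We answer three questions that this theorem raises.

1. **(Ordinal Geometry)** Is density enough, with no assumption on axes and no bound $k$? It is. Section 2 develops the tools.
2. **(Embedding)** Must the cost grow linearly with $d$? It need not. Theorem 1 in Section 3 gives the bounds below, where $\kappa=\min\{d,\lceil\log_2n\rceil\}$ and $0<\xi\le1$.
3. **(Active Learning)** Can another choice of questions do much better? Not in the worst case. By Theorem 2 in Section 4, the first of our two bounds is optimal in both cost and error for fixed $d$. When $d$ is unrestricted, it is optimal up to powers of $\log\log n$ among algorithms of near-linear cost.

| | Comparisons | Error on a distance $\delta$ | Needs orthogonal axes |
|---|---|---|---|
| Anderton [2017] | $O(dn\log n)$ | $(k-1)\delta+2k\sqrt d\,\epsilon$ | yes |
| Theorem 1 | $O(n\log n\log^2 2\kappa)$ | $O(\sqrt\kappa\,\epsilon)$ | no |
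| Theorem 1 | $O(\xi^{-2}n\log n)$ | $O(\kappa^{1/2+\xi}\epsilon)$ | no |

Unlike the earlier algorithm, ours takes an upper bound on $\epsilon$ as input and returns a table of distances. Section 3.2 explains the cost of turning the table into coordinates and of running without $\epsilon$.

### 1.1 Mathematical Preliminaries and Notation

The objects form an unknown set $X\subset\mathbb R^d$ of $n\ge2$ points, with convex hull $K$ and distances $\delta_{xy}=\|x-y\|$. A *triple* asks an oracle which of $\delta_{ab}$ and $\delta_{ac}$ is smaller. Answers are correct, and ties may be answered arbitrarily.

We call $X$ *$\epsilon$-dense* if every closed ball of radius $\epsilon$ centered in $K$ contains an object. To *round* a point of $K$ is to replace it by such an object. This is how the density hypothesis is used in the proof of Anderton et al. [2018]. It would not be enough to consider only balls contained in $K$. That condition is vacuous for thin hulls, and it admits distant clusters whose separation no triple reveals [Ellenberg and Jain, 2019, Example 2].

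A table $\hat d$ has *error* at most $E$ if there is one scale $s>0$ with $|s\hat d_{xy}-\delta_{xy}|\le E$ for all $x,y\in X$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

| Symbol | Meaning |
|---|---|
| $\kappa$ | $\min\{d,\lceil\log_2n\rceil\}$ |
| $\Lambda$ | a parameter in $[2,2\kappa]$ that trades error against cost |
| $\beta$ | $\log_\Lambda 2\kappa$, which is at least $1$ |
| $\theta$ | $\sqrt\kappa\,\epsilon$ |
| $\alpha$ | $1/(20\Lambda)$ |
| $\gamma$ | $10^{-5}$ |

Fix any object $p_1$, and use fewer than $n$ triples to find an object $p_2$ farthest from it. We call these two objects the *poles*. In the proofs of the upper bounds, all lengths, including $\epsilon$, are measured in the unit $\delta_{p_1p_2}=1$. The diameter then lies in $[1,2]$. So a density bound given relative to the diameter remains valid in this unit after doubling. Since $n$ balls of radius $\epsilon$ cover the segment between the poles, $1/\epsilon\le2n$.

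We assume throughout those proofs that $\Lambda^2\theta\le1/C_4$, for a large constant $C_4$ fixed in Section 3. Otherwise the zero table already has the error we claim.

### 1.2 Related Work

**Ordinal Embedding.** Kleindessner and von Luxburg [2014] proved that distance comparisons determine a dense configuration in the limit. For a fixed domain and dimension, Arias-Castro [2015] obtained error $O(\epsilon)$ from comparisons between all pairs of distances, and reported $O(\sqrt\epsilon)$ for triples. Ellenberg and Jain [2019] obtained $O(\epsilon\log(1/\epsilon))$ for triples on an interval, with a lower bound of $\epsilon^{1+o(1)}$. Le Gouic [2015] obtained $O(\epsilon\log(1/\epsilon))$ in geodesic spaces by comparing pairs of distances. These rates are stated for complete ordinal data.

**Triple Selection.** Jamieson and Nowak [2011] showed that determining all triples of an arbitrary configuration takes $\Omega(dn\log n)$ questions. Our task is approximate recovery of a dense set, so their bound does not apply. Arias-Castro [2015] gave a consistent landmark design of nearly linear size, whose error is governed by the density of the landmarks. Anderton and Aslam [2019] developed a practical landmark method. Jain et al. [2016] and Ghosh et al. [2019] recover distances from noisy answers whose probabilities are a known function of those distances. Correct answers carry no such numerical information.

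**Ordinal Geometry.** Several of our tools have precedents. Rulers made of repeated midpoints appear in Kleindessner and von Luxburg [2014], Le Gouic [2015], Ellenberg and Jain [2019] and Fefferman et al. [2025]. Lemma 3 adapts the determinant argument for the eluder dimension [Russo and Van Roy, 2013], with a reweighting like that used to compute approximate John ellipsoids [Khachiyan, 1996]. The square-root loss in extrapolating approximate linear measurements is familiar from Lattimore et al. [2020]. Nets at several scales are standard in nearest-neighbor search [Clarkson, 2006].

## 2 Ordinal Geometry

### 2.1 Distance Estimation through Rulers

We first measure all distances from a single object. We can halve a radius, and we can subtract a radius from the length of a segment. Halving also halves the error accumulated so far, which keeps the total error bounded.

**Lemma 1.** *For any object $a$, $O(n\log(1/\epsilon))$ triples suffice to estimate every $\delta_{ax}$ to within $\eta$, where $\eta$ is an absolute constant times $\epsilon$.*

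*Proof.* Find an object $b$ farthest from $a$, so that $1/2\le\delta_{ab}\le2$. Temporarily rescale to $\delta_{ab}=1$. The set is then $\epsilon'$-dense, with $\epsilon'=2\epsilon$. After round $j$ we will have:

- for each multiple $t\in(0,1]$ of $2^{-j}$, objects $a_t$ and $b_t$ whose distances from $a$ and $b$, respectively, are within $12\epsilon'$ of $t$;
- for each object $x$, two dyadic subintervals of $[0,1]$ of length $2^{-j}$, one within $12\epsilon'$ of $\delta_{ax}$ and one within $12\epsilon'$ of $\min\{1,\delta_{bx}\}$.

For $j=0$ take $a_1=b$ and $b_1=a$. We run round $j\ge1$ as long as $2^{-j}\ge12\epsilon'$. We describe the new marks $a_t$; the marks $b_t$ are symmetric.

First let $t\le1/2$. Put $z=a_{2t}$ and $r=\delta_{az}\ge12\epsilon'$. Among the objects reported closer to $z$ than to $a$, let $a_t$ be the nearest to $a$. All these objects are at least $r/2$ from $a$. Rounding the point of $[a,z]$ at distance $r/2+2\epsilon'$ from $a$ gives one that is within $r/2+3\epsilon'$ of $a$. So the error of $a_t$ is at most $9\epsilon'$.

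Next let $t>1/2$. Put $z=b_{1-t}$, a mark just constructed, and $r=\delta_{bz}\in[3\epsilon',1]$. Among the objects reported closer to $b$ than $z$ is, let $a_t$ be the nearest to $a$. All these objects are at least $1-r$ from $a$. Rounding the point of $[b,a]$ at distance $r-2\epsilon'$ from $b$ gives one that is within $1-r+3\epsilon'$ of $a$. So the error is at most $12\epsilon'$.

In both cases the distance from $a$ to the rounded point is within $12\epsilon'$ of $t$. We may therefore restrict the search to objects whose current interval is within $24\epsilon'$ of $t$. Each object then takes part in $O(1)$ searches. We finish the round by halving each interval, using one comparison with the mark at its midpoint. A round costs $O(n)$ triples.

At the end we know every ratio $\delta_{ax}/\delta_{ab}$ to within $O(\epsilon)$. It remains to find $\delta_{ab}$ in the original unit. For $a=p_1$ it equals $1$. For $a=p_2$ we obtain it from the ratio for $x=p_1$. For any other $a$, we now know the distances to both poles to within $O(\epsilon)$, and one of them is at least $1/2$. Dividing the larger estimate by the corresponding ratio gives $\delta_{ab}$ to within $O(\epsilon)$. ∎

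### 2.2 Dimensionality at a Given Scale

A dense set of $n$ points cannot be wide in many directions. To quantify this, start from any object and repeatedly add the object farthest from the affine hull of those already chosen. Call the successive distances $g_1\ge\dots\ge g_d$ the *heights* of $X$. Define
$$d(R)=\#\Big\{i:\ g_i>\tfrac12\sqrt{\theta R/\Lambda}\Big\}.$$
Then all differences of objects lie within $\sqrt{\theta R/\Lambda}$ of one linear subspace of dimension $d(R)$. These quantities are used only in the analysis.

**Lemma 2.** *If $R\ge400\Lambda^2\theta$, then $d(R)\le\kappa$. For any sequence of such scales, each at least $\Lambda$ times the next,*
$$\sum_R d(R)\le2\log_\Lambda n .$$
*Moreover, $d(2)\log(1/\theta)\le4\log n$.*

*Proof.* For $i\le\kappa$, the hull contains an $i$-dimensional simplex of volume $g_1\cdots g_i/i!$, which is covered by $n$ balls of radius $\epsilon$. The unit $i$-ball has volume $\omega_i\le(2\pi e/i)^{i/2}$, so $i!\,\omega_i\le(5\sqrt i)^i$. Hence
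$$\prod_{l\le i}\frac{g_l}{5\theta}\le n\qquad(i\le\kappa).\tag{1}$$
It follows that at most $\kappa$ heights exceed $10\theta$. This is trivial if $\kappa=d$, and otherwise $g_\kappa>10\theta$ would give $2^\kappa<n$. Every height counted by $d(R)$ exceeds $10\theta$, so $d(R)\le\kappa$.

The height $g_i$ is counted only when $400\Lambda^2\theta\le R<4\Lambda g_i^2/\theta$. For $g_i>10\theta$, this range contains at most $2\log_\Lambda(g_i/10\theta)$ of the scales. Summing over $i$ and applying (1) proves the second claim.

Finally, we may assume $\Lambda^2\theta\le10^{-4}$. Each height counted by $d(2)$ then has $g_i/5\theta\ge\frac1{10}(\Lambda\theta)^{-1/2}\ge\theta^{-1/4}$. Apply (1) once more. ∎

The next lemma limits how often a new measurement direction $u_t$ can detect a displacement $v_t$ that all earlier directions missed.

**Lemma 3.** *Let $u_1,\dots,u_m$ lie within distance $g>0$ of a linear subspace of dimension $\ell\le\kappa$. Suppose that $v_1,\dots,v_m$ have norm at most $\alpha/g$ and satisfy*
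$$|\langle u_t,v_t\rangle|\ge1,\qquad |\langle u_s,v_t\rangle|\le128\ \ \text{for all }s,t,\qquad |\langle u_s,v_t\rangle|\le\alpha/\sqrt\kappa\ \ \text{for }s<t .$$
*Then $m=O(\beta\ell)$.*

*Proof.* Choose $\zeta>0$ with $\zeta\|u_s\|^2\le1$ for all $s$, and put
$$S=\zeta I+\sum_t v_tv_t^\top,\qquad V=\alpha^2S^{-1}+g^2I.$$
Replace each $u_t$ by $V^{-1/2}u_t$ and each $v_t$ by $V^{1/2}v_t$. This preserves all the products $\langle u_s,v_t\rangle$. The original vectors satisfy $v_t^\top S^{-1}v_t\le1$, and we have $V^{-1}\preceq\alpha^{-2}S$ and $V^{-1}\preceq g^{-2}I$. So the new vectors satisfy
$$\|v_t\|^2\le2\alpha^2,\qquad\|u_t\|^2\le\alpha^{-2}(128^2m+1),$$
and the new $u_t$ lie within distance $1$ of an $\ell$-dimensional subspace.

Let $\mu=\kappa/(\kappa+1)$, $\Sigma_0=0$ and $\Sigma_t=\mu\Sigma_{t-1}+u_tu_t^\top$. Taking the trace on the orthogonal complement of that subspace shows that the eigenvalues of $\Sigma_t$ other than the largest $\ell$ sum to at most $\min\{t,\kappa+1\}$.

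Put $W=I+\mu\Sigma_{t-1}$. The weights of the terms $u_su_s^\top$ in $\mu\Sigma_{t-1}$ sum to at most $\kappa$, so $v_t^\top Wv_t\le3\alpha^2$. By Cauchy–Schwarz, $u_t^\top W^{-1}u_t\ge1/(3\alpha^2)$. Therefore
$$\det(I+\Sigma_t)=(1+u_t^\top W^{-1}u_t)\det W\ge\frac{\det W}{3\alpha^2}.$$
For each eigenvalue $\sigma$ of $\Sigma_{t-1}$,
$$\ln\frac{1+\sigma}{1+\mu\sigma}\le\min\Big\{\frac1\kappa,\frac{\sigma}{\kappa+1}\Big\}.$$
Use the first bound for the largest $\ell$ eigenvalues and the second for the rest. This gives $\ln\det W\ge\ln\det(I+\Sigma_{t-1})-2$. Since $1/(3\alpha^2)\ge e^4\Lambda^2$, we conclude that
$$m(2+2\ln\Lambda)\le\ln\det(I+\Sigma_m)\le\ell\ln\big(1+O(\Lambda^2m^2)\big)+m .$$
If $\ell=0$, this forces $m=0$. Otherwise write $m=y\ell$, where we may assume $y\ge1$. Then
$$y(1+2\ln\Lambda)\le O(1)+2\ln\Lambda+2\ln\kappa+2\ln y .$$
As $2\ln y\le y$, we get $y=O(\beta)$. ∎

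## 3 Embedding

### 3.1 Direct Embedding through Local Anchors

**General Approach.** Distant anchors say little about the thin directions of a hull, so we work from coarse scales to fine ones. At scale $R$ we divide $X$ into cells and choose about $d(R)$ anchors near the center of each cell. Measurements from these anchors determine the distances of order $R$. By Lemma 2, an object needs only about $\log n$ measurements over all scales, on average.

The scales are $R_0=2$ and $R_j=\gamma\Lambda^{-j}$ for $j\ge1$. We run stage $j$ as long as $R_j\ge C_4\Lambda^2\theta$. We keep a symmetric nonnegative table with zero diagonal. After stage $j-1$ it will satisfy
$$|\hat d_{xy}^2-\delta_{xy}^2|\le C_3\Lambda^2\theta\max\{\delta_{xy},R_j\}\qquad\text{for all }x,y.\tag{2}$$
Treating the cases $\delta_{xy}\ge R_j$ and $\delta_{xy}<R_j$ separately, we see that (2) implies
$$|\hat d_{xy}-\delta_{xy}|\le\max\Big\{C_3\Lambda^2\theta,\ \sqrt{C_3\Lambda^2\theta R_j}\Big\}.\tag{3}$$

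The constants $C_1,C_2,C_3,C_4$ are fixed in that order. We take $C_4$ so large that, in each stage we run, $\epsilon$ and $\eta$ are at most $\gamma R_j/100$ and the right side of (3) is at most $\gamma R_j/10$. We now describe one stage, writing $R=R_j$.

**Choosing Centers.** For $j\ge1$, take a maximal set of *centers* whose pairwise table entries exceed $R$. Assign each object $x$ to the *cell* of one center $c$ with $\hat d_{cx}\le R$. Two centers, possibly equal, are *neighbors* if their entry is at most $5R$. The *core* of $c$ is
$$Z_c=\{x:\hat d_{cx}\le\gamma R\}.$$
For $j=0$ the only center is $p_1$, its cell is $X$, and we define its core using Lemma 1.

Distinct centers are more than $0.9R$ apart, and neighbors are at most $5.1R$ apart. Each cell lies within $1.1R$ of its center. The cores are disjoint, and
$$X\cap B(c,0.9\gamma R)\subseteq Z_c\subseteq B(c,1.1\gamma R).$$

**Reading Distances.** In stage $0$ we measure distances with Lemma 1. Later stages have too many anchors for that. Instead, each anchor gets a short ruler pointing toward a pole. These rulers run through tubes that overlap only a bounded number of times, in any dimension.

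**Lemma 4.** *In a stage $j\ge1$ we can compute sets $U_c\subseteq X$ with $\sum_c|U_c|\le38n$ and the following property. For any $a\in Z_c$, after $|U_c|$ preparatory triples, any $\delta_{ax}^2\le49R^2$ can be estimated to within $O(\epsilon R)$ using $O(\log2\kappa)$ triples. The constant in the error does not depend on $C_3$ or $C_4$.*

*Proof.* Let $p$ be the pole with the larger estimated distance from $c$. Write $h(x)=\delta_{px}$, and let $\tilde h$ be its estimate from Lemma 1. Then $h(c)\ge0.4$. Define
$$U_c=\{z:\ \hat d_{cz}\le8R,\ \ \hat d_{cz}\le\tilde h(c)-\tilde h(z)+3\gamma R\}.$$

We first bound the overlap. Let $z\in U_c$, $r=\delta_{cz}\le9R$ and $e=(z-p)/h(z)$. Since $h(z)\ge1/3$ and $R\le\gamma/2$,
$$r\le h(c)-h(z)+4\gamma R\le\langle c-z,e\rangle+\frac{r^2}{2h(z)}+4\gamma R\le\langle c-z,e\rangle+65\gamma R .$$
Hence
$$\|c-z-re\|^2=2r\big(r-\langle c-z,e\rangle\big)\le1170\gamma R^2\le(R/5)^2.$$
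If two centers use the same pole and both their sets contain $z$, their values of $r$ therefore differ by at least $R/2$. So $z$ lies in at most $19$ sets for each pole.

Now fix $a\in Z_c$. For $0\le t\le7R$, let $z_t$ be the object nearest to $a$ in
$$\{z\in U_c:\ \tilde h(a)-\tilde h(z)\ge t-\epsilon-2\eta\}.$$
These sets are nested, so one pass through $U_c$ in increasing order of $\tilde h$ finds every $z_t$. Each member of the set is at least $t-\epsilon-4\eta$ from $a$.

Round the point of $[a,p]$ at distance $t$ from $a$ to an object $z$. It satisfies
$$\delta_{cz}\le t+1.1\gamma R+\epsilon,\qquad h(c)-h(z)\ge t-1.1\gamma R-\epsilon,\qquad h(a)-h(z)\ge t-\epsilon.$$
So it belongs to the set, and $\delta_{az_t}\le t+\epsilon$. Thus $\delta_{az_t}^2=t^2+O(\epsilon R)$.

By (2), we know an interval of length $O(\Lambda^2\theta R)$ in $[0,49R^2]$ that contains $\delta_{ax}^2$. Bisect it repeatedly, comparing $\delta_{ax}$ with $\delta_{az_t}$ when the midpoint is $t^2$. Each answer places $\delta_{ax}^2$ on the chosen side of $t^2$, up to $O(\epsilon R)$, so the errors do not accumulate. After $O(\log2\kappa)$ steps the interval has length at most $\epsilon R$. ∎

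When working at a center $c$, we take $c$ as the origin. Its anchors will be members of $Z_c$. To *read* an object $x$ at $c$ is to estimate its squared distances from $c$ and from each anchor $a$ of $c$. Each estimate is made once and stored. By polarization, reading $x$ and the anchors gives numbers $N(x)$ and $F_a(x)$ with
$$\big|N(x)-\|x\|^2\big|\le\tau,\qquad|F_a(x)-\langle a,x\rangle|\le\tau,\qquad\tau=C_1\epsilon R.$$
We take $C_1\ge512$. Then rounding a point $w\in K\cap B(0,7R)$ also changes $\|w\|^2$ and $\langle a,w\rangle$ by at most $\tau$.

**Choosing Anchors.** Call two objects $z,z'$ *matched* if $|F_a(z)-F_a(z')|\le8\tau$ for every current anchor $a$. Let $\Gamma$ be the largest value of $|N(z)-N(z')|$ over matched pairs in $Z_c$, and set $A=800\Lambda\sqrt\kappa$.

Start with no anchors and read the core. While $\Gamma>A\tau$, add both members of a maximizing pair as anchors, and extend the readings of the core to them.

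This test looks only at distances from the center. By convexity, it controls inner products as well.

**Lemma 5.** *At any point in this loop, let $u,w,w'\in K\cap B(0,1.1\gamma R)$. If $|\langle a,w-w'\rangle|\le16\tau$ for all anchors $a$, then*
$$|\langle u,w-w'\rangle|\le16(\Gamma+4\tau).$$

*Proof.* For $y\in\{0,u\}$, the points $(w+y)/4$ and $(w'+y)/4$ lie in $K$ and round to members of $Z_c$. The readings $F_a$ of these two objects differ by at most $4\tau+2\tau+2\tau$, so the objects are matched. Hence
$$\tfrac1{16}\big|\|w+y\|^2-\|w'+y\|^2\big|\le\Gamma+4\tau .$$
The expressions inside the absolute value for $y=u$ and $y=0$ differ by $2\langle u,w-w'\rangle$. ∎

**Lemma 6.** *The loop stops after choosing $O(\beta\,d(R))$ anchors.*

*Proof.* Let $z_t,z_t'$ be the pair chosen in step $t$, let $\Gamma_t>A\tau$ be its value, and put $\Delta_t=z_t-z_t'$. Then
$$|\langle z_t+z_t',\Delta_t\rangle|\ge\Gamma_t-2\tau\ge\Gamma_t/2.$$
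So one member $u_t$ of the pair has $|\langle u_t,\Delta_t\rangle|\ge\Gamma_t/4$.

Since the pair is matched, $|\langle a,\Delta_t\rangle|\le10\tau$ for every earlier anchor $a$. In particular this holds for $u_s$ with $s<t$. Lemma 5 gives $|\langle u,\Delta_t\rangle|\le32\Gamma_t$ for all $u\in Z_c$. Taking $u=z_t$ and $u=z_t'$ shows that $\|\Delta_t\|^2\le64\Gamma_t$.

Set $v_t=4\Delta_t/\Gamma_t$ and $g=\sqrt{\theta R/\Lambda}$. The three conditions on inner products in Lemma 3 hold, because $40/A=\alpha/\sqrt\kappa$. Also $\|v_t\|^2\le1024/(A\tau)\le\alpha^2/g^2$, because $C_1\ge512$. Each $u_t$ is a difference of two objects, so Lemma 3 applies with $\ell=d(R)\le\kappa$. ∎

**Choosing Representatives.** Read the whole cell of $c$ at $c$. Choose a maximal subset of the cell in which no two objects are matched, and call its members *representatives*. Each $x$ in the cell is matched to some representative $\nu(x)$. Now read each representative at every neighbor of its center.

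A center may have exponentially many neighbors. However, each neighbor supplies a direction in which the cell must contain more objects, and these objects pay for the readings.

**Lemma 7.** *There are at most $n$ pairs $(x,c')$ in which $x$ is a representative and $c'$ is a neighbor of its center.*

*Proof.* Distinct representatives $x,x'$ of one cell have $|\langle a,x-x'\rangle|>6\tau$ for some anchor $a$. Hence $\delta_{xx'}>6\tau/(1.1\gamma R)>1000\epsilon$.

For a pair $(x,c')$ with $x$ in the cell of $c$, consider the point
$$c+\tfrac14(x-c)+\tfrac{3\epsilon}{R}(c'-c)\in K .$$
It rounds to an object within $0.3R$ of $c$, so different cells give different objects. Within one cell, different representatives give points more than $250\epsilon-31\epsilon$ apart. The same representative with different neighbors gives points more than $2.7\epsilon$ apart. Both gaps exceed $2\epsilon$, so rounding maps the pairs injectively into $X$. ∎

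**Updating Distances.** We do not measure the remaining distances. We locate a contracted copy of each pair's midpoint in the core, and apply the parallelogram law.

**Lemma 8.** *If $\delta_{xy}\le2.1R$, then the readings determine $\delta_{xy}^2$ to within $C_2\Lambda\theta R$. The constant $C_2$ depends only on $C_1$ and $\gamma$.*

*Proof.* Put $\lambda=\gamma/10$, $x'=\nu(x)$ and $y'=\nu(y)$. The centers of $x$ and $y$ are at most $4.3R$ apart, so they are neighbors. All four objects lie within $7R$ of both centers.

Take the center $c$ of $x$ as the origin. For any object $u$ with $\|u\|\le7R$, apply Lemma 5 to $\lambda u,\lambda x,\lambda x'$. Since now $\Gamma\le A\tau$, this gives $\langle u,x-x'\rangle=O(A\tau)$. Therefore
$$\delta_{xy}^2-\delta_{x'y}^2=\langle x+x'-2y,\ x-x'\rangle=O(A\tau).$$
The same argument at the center of $y$ gives $\delta_{x'y}^2-\delta_{x'y'}^2=O(A\tau)$.

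Both $x'$ and $y'$ have been read at $c$. Search the stored readings for an object $z\in Z_c$ with
$$\Big|F_a(z)-\tfrac\lambda2\big(F_a(x')+F_a(y')\big)\Big|\le3\tau\qquad\text{for all anchors }a .$$
One exists, since the point $w=\lambda(x'+y')/2$ lies in $K\cap B(0,0.7\gamma R)$ and rounds to such an object. Any $z$ that passes the test has $|\langle a,z-w\rangle|\le5\tau$ for all anchors. Lemma 5 with $u=z$ and with $u=w$ then gives $\|z\|^2-\|w\|^2=O(A\tau)$. By the parallelogram law,
$$2N(x')+2N(y')-4\lambda^{-2}N(z)=\delta_{x'y'}^2+O(A\tau).$$
We return the positive part of the left side. Finally, $A\tau=800C_1\Lambda\theta R$. ∎

Stage $0$ ends by filling in the table from Lemma 8. A later stage ends by replacing the off-diagonal entries with $\hat d_{xy}\le2R$. This completes the algorithm, and we can state its guarantee.

**Theorem 1.** *Let $X\subset\mathbb R^d$ be an $\epsilon$-dense set of $n\ge2$ points with diameter $1$. Let $\kappa=\min\{d,\lceil\log_2n\rceil\}$ and $2\le\Lambda\le2\kappa$. Given $\epsilon$, $\kappa$ and $\Lambda$, the deterministic algorithm above performs $n^{O(1)}$ operations and asks*
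$$O\big((\log_\Lambda2\kappa)^2\,n\log n\big)$$
*triples. It returns a table such that, for some $s>0$ and all $x,y\in X$,*
$$|s\hat d_{xy}-\delta_{xy}|=O\big(\Lambda^2\sqrt\kappa\,\epsilon\big).$$

The choices $\Lambda=2$ and $\Lambda=2\kappa^{\xi/2}$ give the two bounds in the introduction.

*Proof.* We first check (2), with $C_3=2C_2/\gamma$. A pair updated in stage $j$ has $\delta_{xy}\le2.1R_j$. By Lemma 8, the error in its squared distance becomes at most $C_2\Lambda\theta R_j\le C_3\Lambda^2\theta R_{j+1}$. A pair of distinct objects that is not updated has $\delta_{xy}\ge R_j$, so its bound in (2) is unchanged. At the first $j$ with $R_j<C_4\Lambda^2\theta$, inequality (3) gives error $O(\Lambda^2\theta)$.

We next count triples. The poles and stage $0$ use Lemma 1 a total of $O(1+\beta d(2))$ times. Since $\Lambda\le1/\theta$,
$$\log(1/\epsilon)\le\log(1/\theta)+\beta\log\Lambda\le2\beta\log(1/\theta).$$
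By Lemma 2 and the bound $1/\epsilon\le2n$, these calls cost $O(\beta^2n\log n)$.

In a stage $j\ge1$, each center needs $O(1+\beta d(R_j))$ rulers, by Lemma 6. By Lemma 4, preparing the rulers of all centers costs $O(n(1+\beta d(R_j)))$. We read at most $n$ objects in cores and $n$ objects in cells, and Lemma 7 allows at most $n$ further readings. The stage therefore costs $O(n(1+\beta d(R_j))\log2\kappa)$ triples.

There are at most $\log_\Lambda2n$ such stages. By Lemma 2 their total cost is
$$O(n\,\beta\,\log_\Lambda n\,\log2\kappa)=O(\beta^2n\log n).$$
All other steps sort stored numbers or search over objects, pairs of objects and anchors, so they take polynomial time. ∎

### 3.2 Choosing Embedding Coordinates

Let $E=O(\Lambda^2\theta)$ be the error bound of the table in its own unit, with $E\ge\epsilon$. No further triples are needed to obtain coordinates.

**Arbitrary Hulls.** Any configuration whose distances are within $2E$ of the table has error at most $3E$, and $X$ satisfies these constraints with slack. They are linear in the Gram matrix, so semidefinite programming finds such a configuration in $\mathbb R^n$ in polynomial time. A search over a fine grid finds one in $\mathbb R^d$, though not in polynomial time.

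**Hulls Containing a Ball.** Suppose $K$ contains a ball of known radius $\rho\ge E$. We can then find nearly orthogonal axes. Search the table for objects $o,a_1,\dots,a_d$ with $|\hat d_{oa_i}-\rho|\le3E$ and $|\hat d_{a_ia_l}-\sqrt2\rho|\le3E$ for $i\ne l$. Rounding an orthogonal frame in the ball shows that they exist. Give each object $x$ the coordinates
$$\big(\hat d_{ox}^2+\hat d_{oa_i}^2-\hat d_{a_ix}^2\big)/2\rho,\qquad i=1,\dots,d.$$
Each coordinate is within $O(E/\rho)$ of the corresponding entry of $P(x-o)$, where $P$ has rows $(a_i-o)/\rho$. The entries of $PP^\top-I$ are $O(E/\rho)$, so $P$ is within $O(dE/\rho)$ of an orthogonal matrix in operator norm. We thus recover every position in $\mathbb R^d$ to within $O(dE/\rho)$, up to a similarity, in time $n^{O(d)}$.

**Unknown Parameters.** If $d$ is unknown, use $\kappa=\lceil\log_2n\rceil$. If $\epsilon$ is unknown, run the algorithm with the same poles for $\epsilon=2^{-i}$, $0\le i\le\log_22n$. Abandon any run that exceeds its budget or cannot complete a step.

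Each completed run gives an interval for each distance. Intersect these intervals in order of increasing $i$, stop before the intersection becomes empty, and return a point in it. The valid guesses come first, and their intervals all contain the true distance. The error is therefore within a constant factor of the bound for the best $\epsilon$. The cost grows by a factor $O(\log n)$.

## 4 Active Learning

We now show that neither the cost nor the error in Theorem 1 can be reduced much. Part (c) combines Maurey's sampling argument [Pisier, 1981] with the difficulty of clustering by equality tests, for which see Davidson et al. [2014]. We prove what we need of both.

**Theorem 2.** *Consider algorithms, possibly randomized, that meet an error bound with probability at least $2/3$ on every $\epsilon$-dense set of $n\ge3$ points with diameter $1$ in $\mathbb R^d$. The following hold even for sets in which no triple is tied.*

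*(a) For any $d$ and $\epsilon=1/(n-1)$, the error bound is $\Omega(\epsilon)$, however many triples are asked.*

*(b) For any $d$ and $\epsilon=1/(n-1)$, error $n^{-1/2}$ requires $\Omega(n\log n)$ triples.*

*(c) Let $b\ge1$, $d=\lceil40b\log_2n\rceil+1$ and $m=\lfloor\log_d(n/2)\rfloor\ge1$. For $\epsilon=1/\sqrt m$, an algorithm that asks at most $bn$ triples has error bound at least $\epsilon\sqrt m/3$.*

*Proof.* (a) Put $L=n-1$ and $x_i=i+\zeta(i/L)^2$ for $0\le i\le L$, where $0<\zeta<1$. A triple with unequal index gaps is decided by those gaps. A triple with equal gaps is decided by strict convexity. So the answers do not depend on $\zeta$.

After scaling to diameter $1$, the set is $1/L$-dense. For $i=\lfloor L/2\rfloor$ and $t=i/L$,
$$\frac{x_i}{x_L}=t-\frac{\zeta\,t(1-t)}{L+\zeta}.$$
This ratio changes by $\Omega(1/L)$ between $\zeta=1/4$ and $\zeta=3/4$. A table of error $E$ determines it to within $O(E)$. Some table must be correct for both sets, so $E=\Omega(1/L)$.

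(b) Label one of these sets by a uniformly random permutation. A table of error $n^{-1/2}$, together with the labels of the two endpoints, leaves $O(\sqrt n)$ possible positions for each object. So one table is correct for at most $n^2\,O(\sqrt n)^n$ of the $n!$ labelings. With its random choices fixed, an algorithm asking $T$ triples has at most $2^T$ outputs. Hence $T=\Omega(n\log n)$.

(c) Put $M=d-1$. Let $Y$ consist of all averages of $m$ of the basis vectors $e_1,\dots,e_M$, with repetition allowed. Then $|Y|\le M^m\le n/2$. For a point $w$ of the simplex, draw $m$ basis vectors independently with probabilities given by $w$. Their average has expected squared distance at most $1/m$ from $w$. So $Y$ is $1/\sqrt m$-dense.

Add $H=n-|Y|\ge n/2$ *hidden* objects, placing hidden object $i$ at an independent uniformly random vertex $e_{\pi(i)}$. To remove ties, number all $n$ objects and give object $i$ the last coordinate $\zeta2^i$, with $\zeta>0$ tiny. Strict comparisons are unchanged, and ties are broken by a rule that does not depend on $\pi$. After scaling by about $1/\sqrt2$, the set has diameter $1$ and is $\epsilon$-dense. A table with error below $1/3=\epsilon\sqrt m/3$ reveals $\pi$.

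Each point of $Y$ has at most $m$ nonzero coordinates. So any triple can be answered using at most $3m$ tests of the forms "$\pi(i)=l$?" and "$\pi(i)=\pi(i')$?". Fix the algorithm's random choices, and simulate it with at most $Q=3mbn$ tests, skipping those whose answers are already implied.

Each positive answer joins two components of a graph on the hidden objects and the $M$ labels. Distinct labels are never joined, so there are at most $H$ positive answers. The number of possible outputs is therefore at most
$$\sum_{i\le H}\binom{\lfloor Q\rfloor}{i}\le(eQ/H)^H\le(6emb)^H\le(M/2)^H .$$
There are $M^H$ equally likely assignments $\pi$, so the success probability is at most $2^{-H}<2/3$. ∎

**Discussion.** For $b=\mathrm{polylog}\,n$, part (c) forces error $\Omega(\epsilon\sqrt{\log n/\log\log n})$. Theorem 1 achieves $O(\epsilon\sqrt{\log n})$ in every dimension with $O(n\log n(\log\log n)^2)$ triples. Part (c) also shows that guaranteeing error $O(\epsilon)$ in every dimension takes $n^{1+\Omega(1)}$ triples.

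## 5 Conclusion

Density in the convex hull suffices to recover all distances for about the cost of one sort. Orthogonal axes and evenly spread data are unnecessary, and the dimension matters only through $\min\{d,\log n\}$.

Our constants are large, and we have not tested the algorithm in practice. The lower bounds concern the worst hull, and they do not establish that the factor $\sqrt d$ is needed when $d<\log n$. We also leave open whether coordinates in $\mathbb R^d$ can be found in polynomial time for arbitrarily thin hulls, and whether an unknown $\epsilon$ must cost an extra logarithm.

## References

J. Anderton. Scalable ordinal embedding to model text similarity. PhD thesis proposal, 2017.

J. Anderton and J. Aslam. Scaling up ordinal embedding: A landmark approach. *ICML*, 2019.

J. Anderton, V. Pavlu, and J. Aslam. Revealing the basis: Ordinal embedding through geometry. arXiv:1805.07589, 2018.

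E. Arias-Castro. Some theory for ordinal embedding. arXiv:1501.02861, 2015.

K. L. Clarkson. Nearest-neighbor searching and metric space dimensions. In *Nearest-Neighbor Methods for Learning and Vision*, 2006.

S. Davidson, S. Khanna, T. Milo, and S. Roy. Top-k and clustering with noisy comparisons. *ACM Transactions on Database Systems*, 2014.

J. S. Ellenberg and L. Jain. Convergence rates for ordinal embedding. arXiv:1904.12994, 2019.

C. Fefferman, J. Marty, and K. Ren. Recovering geodesic distances from noisy observations. arXiv:2511.13025, 2025.

N. Ghosh, Y. Chen, and Y. Yue. Landmark ordinal embedding. *NeurIPS*, 2019.

L. Jain, K. Jamieson, and R. Nowak. Finite sample prediction and recovery bounds for ordinal embedding. *NIPS*, 2016.

K. Jamieson and R. Nowak. Low-dimensional embedding using adaptively selected ordinal data. *Allerton*, 2011.

L. Khachiyan. Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research*, 1996.

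M. Kleindessner and U. von Luxburg. Uniqueness of ordinal embedding. *COLT*, 2014.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

T. Le Gouic. Recovering metric from full ordinal information. arXiv:1506.03762, 2015.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NIPS*, 2013.
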